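# The Remains of Convexity under Non-Affine Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boudou, Le Bars, Gupta and Bellet proved that only positively affine rules preserve the monotonicity of convex gradients. We ask what the other rules preserve: which vector fields arise by aggregating convex gradients? The answer depends on the largest angle $\beta$ between a change in one input and the resulting change in the output. If $\beta\le\pi/2$, every aggregated field satisfies $\operatorname{div}\mathcal F\ge\cos\beta\,\|\nabla\mathcal F\|_*$. For isotropic non-affine rules, under mild conditions, nothing else survives locally. Every smooth field that satisfies this inequality strictly is locally, up to a positive factor, an exact batch average of aggregated strongly convex gradients. If $\beta>\pi/2$, every smooth field is. Bounded influence forces $\beta\ge\pi/2$. Up to linear coordinates and a positive factor, the smooth fields that per-sample clipping produces on a ball from strongly convex losses are exactly those with positive divergence. We also find the corresponding law for the geometric median, and show that clipped and trimmed updates remain non-expansive on average.

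## 1 Introduction

First-order learning algorithms combine the gradients of several losses into one direction. Fix $d\ge2$ and an aggregation rule $F:(\mathbb R^d)^n\to\mathbb R^d$. Given $N$ batches of $n$ convex losses, consider the update

$$
\theta_{t+1}=\theta_t-\gamma\mathcal F(\theta_t),\qquad \mathcal F=\frac1N\sum_{b=1}^N F(\nabla\ell_{b1},\dots,\nabla\ell_{bn}).\tag{1}
$$

For $N=1$, this is a server aggregating $n$ workers. For general $N$, the *aggregated field* $\mathcal F$ is the expected direction when a batch is drawn uniformly. For $n=1$ and $F(g)=\operatorname{clip}(g)=g\min(1,C/\|g\|)$, it is the per-sample clipping of private learning (Abadi et al., 2016).

Boudou et al. (2026) showed that $\mathcal F$ is monotone for all convex losses if and only if $F$ is positively affine. Their theorem identifies a property that is lost, but not what is kept. The fields of a non-affine rule could be a modest enlargement of the convex gradients, or they could be arbitrary. We therefore ask: *which vector fields have the form (1)?*

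**Main result.** The *deflection* $\beta$ of a rule is the largest angle between a change in one input and the resulting change in the output. Write $\|\cdot\|_*$ for the nuclear norm.

> **Theorems 1 and 2 (informal).** *If $\beta\le\pi/2$, every aggregated field satisfies*
> $$\operatorname{div}\mathcal F\ \ge\ \cos\beta\,\|\nabla\mathcal F\|_*.\tag{2}$$
> *For a non-affine rule that commutes with orthogonal maps, (2) is the only local constraint, up to a positive factor and the case of equality. If $\beta>\pi/2$, there is no constraint.*

The representations are exact and use finitely many strongly convex losses. There are four regimes.

| Deflection | Example | Fields obtained |
|---|---|---|
| $\beta=0$ | the mean | convex gradients |
| $0<\beta<\pi/2$ | $g(1+\lVert g\rVert^2)^{(p-1)/2}$, $0<p<1$ | locally, all that satisfy (2) strictly |
| $\beta=\pi/2$ | clipping | on a ball, all with positive divergence, after rescaling one coordinate |
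| $\beta>\pi/2$ | $g/(1+\lVert g\rVert^2)$ | on a ball, all smooth fields |

**Consequence I: Bounded influence leaves at most volume contraction (cf. Section 3.1).** A non-constant rule that bounds the influence of each input has $\beta\ge\pi/2$. Isotropic rules of this kind therefore produce every smooth flow that strictly contracts volume, in suitable linear coordinates.

**Consequence II: Laws for clipping and the geometric median (cf. Sections 3.2 and 3.3).** For clipping, positive divergence is necessary and sufficient. For a single geometric median ($N=1$), the local law is weaker: the Jacobian needs a positive trace only on some hyperplane.

**Consequence III: Non-expansiveness on average (cf. Section 4).** With the usual step sizes, the clipped update does not expand a uniformly oriented infinitesimal perturbation in mean square, and it never increases volume. The same holds for the trimmed mean with a smaller step.

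## 2 The Deflection of a Rule Determines What Survives of Convexity

A *partial map* of $F$ is obtained by freezing all inputs but one. We write $D_iF$ for the Jacobian in the $i$-th input, $\mathrm{id}$ for the field $\theta\mapsto\theta$, and $P_u=I-uu^\top$ for a unit vector $u$. Smooth means $C^\infty$.

**Definition 1.** The *deflection* $\beta(F)\in[0,\pi]$ is the supremum of $\angle\big(f(x)-f(y),\,x-y\big)$ over all partial maps $f$ and all $x,y$ with $f(x)\ne f(y)$. It is $0$ if $F$ is constant.

The proof of Theorem 1 of Boudou et al. (2026) shows that $\beta(F)=0$ exactly for positively affine rules. The condition $\beta(F)\le\pi/2$ says that all partial maps are monotone, which they call *input-wise monotonicity*.

For a continuous field, we read (2) as follows: for every orthogonal matrix $U$, the distribution $\operatorname{div}\big((I-\cos\beta\,U)\mathcal F\big)$ is non-negative. For $C^1$ fields this is the pointwise inequality, since $\|J\|_*=\max_U\operatorname{tr}(UJ)$.

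**Theorem 1.** *Let $F$ be continuous and $\beta\in[0,\pi/2]$. Then (2) holds for all differentiable convex losses if and only if $\beta(F)\le\beta$.*

**Proof.** Since $\max_U\langle Ux,y\rangle=\|x\|\|y\|$, we have $\beta(F)\le\beta$ if and only if $G=(I-\cos\beta\,U)F$ is input-wise monotone for every $U$. It thus suffices to show that a continuous rule $G$ is input-wise monotone if and only if $\operatorname{div}G(\nabla\ell_1,\dots,\nabla\ell_n)\ge0$ for all differentiable convex losses.

Let $G$ be input-wise monotone. If $G$ and the losses are smooth, the divergence is $\sum_i\operatorname{tr}(D_iG\,\nabla^2\ell_i)$. Write $\nabla^2\ell_i=\sum_k\lambda_kv_kv_k^\top$ with $\lambda_k\ge0$. The $i$-th term is then $\sum_k\lambda_k\langle D_iG\,v_k,v_k\rangle\ge0$. In general, mollify $G$ and the losses, which preserves both hypotheses. Differentiable convex functions are $C^1$, so the fields converge locally uniformly and the inequality passes to the limit.

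Conversely, fix a configuration $g$, an index $i$ and a unit vector $v$. Take $\ell_i(\theta)=g_i^\top\theta+\frac12(v^\top\theta)^2$ and $\ell_j(\theta)=g_j^\top\theta$ for $j\ne i$. The field is $h(v^\top\theta)$, where $h(t)=G(\dots,g_i+tv,\dots)$, and its divergence is $(v^\top h)'(v^\top\theta)$. So $v^\top h$ is non-decreasing, which is input-wise monotonicity. ∎

For $u$ uniform on the sphere, $\operatorname{div}\mathcal F=d\,\mathbb E\langle u,\nabla\mathcal F\,u\rangle$. Thus positively affine rules preserve monotonicity in every direction, and input-wise monotone rules preserve it on average over directions.

We turn to the converse. Let $\mathcal D$ be the set of all matrices $D_iF(g)$ such that $F$ is smooth near $g$.

**Assumption 1.** $F$ is *isotropic*: $F(Qg_1,\dots,Qg_n)=QF(g_1,\dots,g_n)$ for every orthogonal $Q$. It is non-affine, locally Lipschitz, and smooth outside a closed null set. Some $D^+\in\mathcal D$ has positive trace.

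The last condition excludes ascent rules such as $-\operatorname{clip}$. Discontinuous rules are discussed in Section 3.1.

A loss is *admissible* if it is strongly convex on $\mathbb R^d$ and has a Lipschitz gradient. A field $V$ is *realizable on $K$* if $\mathcal F=cV$ on $K$ for some $N$, some admissible losses and some $c>0$. The factor $c$ only rescales the step size.

For invertible $A$, let $V^A(\theta)=AV(A^{-1}\theta)$. This is the same dynamical system in other linear coordinates, and $\operatorname{div}V^A=(\operatorname{div}V)\circ A^{-1}$. We state results on the closed unit ball $\mathbb B$. The substitution $\ell\mapsto r\ell((\cdot-\theta_0)/r)$ transfers them to any ball.

**Theorem 2.** *Let $F$ satisfy Assumption 1, let $\beta=\beta(F)$, and let $V$ be a smooth vector field on $\mathbb R^d$.*

*(i) If $\beta\le\pi/2$ and $\operatorname{div}V>\cos\beta\,\|\nabla V\|_*$ at a point, then $V$ is realizable on a neighborhood of that point.*

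*(ii) If $\beta=\pi/2$ and $\operatorname{div}V>0$ on $\mathbb B$, then $V^A$ is realizable on $A\mathbb B$ for $A=\operatorname{diag}(1,\dots,1,\delta)$ and every small enough $\delta>0$.*

*(iii) If $\beta>\pi/2$, then $V$ is realizable on $\mathbb B$, with $N$ independent of $V$.*

The proof uses three lemmas, proved in Appendix A. Call an angle *attained* if it equals $\angle(Dv,v)$ for some $D\in\mathcal D$ and some $v$ with $Dv\ne0$. Let $\beta_0$ be the supremum of the attained angles.

**Lemma 3.** *Under Assumption 1, $\mathcal D$ is invariant under orthogonal conjugation and contains a matrix that is not a multiple of $I$. If $\beta(F)\le\pi/2$, then $\beta_0=\beta(F)$. Otherwise $\beta_0>\pi/2$.*

Let $X$ be the space of smooth vector fields, with locally uniform convergence of all derivatives. A list of matrices $T_1,\dots,T_r$ is *spanning* if $T_1\xi,\dots,T_r\xi$ span $\mathbb R^d$ for every $\xi\ne0$.

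**Lemma 4.** *Let $K$ be a closed ellipsoid centered at $0$, and let $T_1,\dots,T_r$ be spanning.*

*(a) Every $Z\in X$ equals $\sum_kT_k\nabla u_k$ on $K$, where the gradients $\nabla u_k\in X$ depend linearly and continuously on $Z$.*

*(b) Let $G:(\mathbb R^d)^r\to\mathbb R^d$ be smooth near $g$, with $G(g)=0$ and $D_kG(g)=T_k$. Suppose that $V=\sum_kT_k\nabla\psi_k$ on $K$, where each $\psi_k$ is smooth and $\nabla^2\psi_k\succ0$ on $K$. Then for every small $c>0$ there are admissible losses with $G(\nabla\ell_1,\dots,\nabla\ell_r)=cV$ on $K$.*

The third lemma is a Helmholtz decomposition whose potential is convex.

**Lemma 5.** *Let $V\in X$ have positive divergence on $\mathbb B$. For $A=\operatorname{diag}(1,\dots,1,\delta)$ and every small $\delta>0$,*

$$V^A=\nabla\phi+W\quad\text{on }A\mathbb B,$$

*where $\phi$ is smooth, $\nabla^2\phi\succ0$ on $A\mathbb B$, and $W$ is smooth, periodic and divergence-free. Moreover, $V=\lambda\,\mathrm{id}+e_de_d^\top\nabla\phi_0+W_0$ on $\mathbb B$, where $\lambda>0$, $\phi_0$ is smooth, $\nabla^2\phi_0\succ0$ on $\mathbb B$, and $W_0$ is smooth, periodic and divergence-free.*

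**Proof of Theorem 2.** Take $K=A\mathbb B$ in case (ii) and $K=\mathbb B$ otherwise. Let $\mathcal L\subset X$ be the convex cone of fields that agree on $K$ with a finite sum

$$\sum_jD_j\nabla\phi_j,\qquad D_j\in\mathcal D,\quad \phi_j\text{ smooth},\quad\nabla^2\phi_j\succeq0\text{ on }K.\tag{3}$$

These are the fields produced by linearizations of $F$. Membership in $\mathcal L$, in its interior and in its closure depends only on the restriction to $K$. As for any convex cone, $\operatorname{int}\mathcal L+\overline{\mathcal L}\subset\operatorname{int}\mathcal L$.

Step 1 shows that $\mathcal L$ has interior points, Step 2 that they are realizable, and Step 3 that they include the required fields.

**Step 1.** *If $\nabla^2\phi\succ0$ on $K$, then $\nabla\phi\in\operatorname{int}\mathcal L$.*

Let $\Gamma$ be the group of signed permutation matrices. For every matrix $D$,

$$\frac1{|\Gamma|}\sum_{Q\in\Gamma}QDQ^\top=\frac{\operatorname{tr}D}{d}\,I.\tag{4}$$

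Fix a unit vector $\xi$ and consider the span of $\{D\xi:D\in\mathcal D\}$. It contains $\xi$, by (4) applied to $D^+$. It contains a vector not parallel to $\xi$, obtained by conjugating a non-scalar matrix of $\mathcal D$. It is invariant under the orthogonal maps fixing $\xi$. Hence it is $\mathbb R^d$.

Finitely many matrices suffice for $\xi$, and the same ones work for nearby vectors. By compactness of the sphere, $\mathcal D$ contains a finite spanning list. Replace each entry by its $|\Gamma|$ conjugates, and append enough copies of the conjugates of $D^+$. By (4), we obtain a spanning list $E_1,\dots,E_m\in\mathcal D$ with $\sum_jE_j=\sigma I$ and $\sigma>0$. In particular, $\mathcal L$ contains all constant fields and all smooth convex gradients.

For $Z\in X$, Lemma 4(a) now gives

$$\nabla\phi+Z=\sum_jE_j\nabla(\phi/\sigma+u_j)\quad\text{on }K.\tag{5}$$

When $Z$ is close enough to $0$, all these potentials have positive definite Hessians on $K$.

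**Step 2.** *Every $V\in\operatorname{int}\mathcal L$ is realizable on $K$.*

For small $\varepsilon>0$, write $V-\varepsilon\,\mathrm{id}$ in the form (3). Let $T_1,\dots,T_r$ be any list containing a positive multiple of each $D_j$ and each $E_j$. Such a list is spanning. On $K$,

$$V=\sum_kT_k(\eta\,\mathrm{id})+\sum_jD_j\nabla\phi_j+\Big(\varepsilon I-\eta\sum_kT_k\Big)\mathrm{id}.$$

For small $\eta>0$, the last term has the form (5) with convex potentials. Collecting terms gives

$$V=\sum_kT_k\nabla\psi_k\ \text{ on }K,\qquad\nabla^2\psi_k\succ0\ \text{ on }K\text{ for every }k.\tag{6}$$

Each $D_j$ and each $E_j$ is a partial Jacobian of $F$ at some configuration $g$. For each of them take two batches, based at $g$ and at $-g$. Let $G$ be the average of $F$ over all these batches, viewed as one rule with $Nn$ inputs. Isotropy makes $F$ odd, so $G$ is smooth near the base configuration and vanishes there. Its partial Jacobians form a list as above, and Lemma 4(b) applies.

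**Step 3.** *The interior of $\mathcal L$ contains the required fields.*

Suppose that the unit vectors $u,v$ form an attained angle. After conjugation, some $D\in\mathcal D$ maps $v$ to a positive multiple of $u$. Taking a potential that depends only on $v^\top\theta$ shows that

$$u\,p(v^\top\theta)\in\mathcal L\quad\text{for every smooth non-decreasing }p.\tag{7}$$

*Case (i).* Here $\beta_0=\beta$. By (7) and a limit, $uv^\top\theta\in\overline{\mathcal L}$ when $\angle(u,v)=\beta$. The same holds for the angle $0$. By positive combinations, it holds whenever $\angle(u,v)\le\beta$.

Let $J$ satisfy $\operatorname{tr}J\ge\cos\beta\,\|J\|_*$, with polar decomposition $J=US$, where $U$ is orthogonal and $S\succeq0$. Let $w_1,\dots,w_d$ be an orthonormal eigenbasis of the symmetric part of $S^{1/2}(U-\cos\beta\,I)S^{1/2}$. For $s\in\{\pm1\}^d$, put $z_s=S^{1/2}\sum_ks_kw_k$. Then

$$\langle Uz_s,z_s\rangle-\cos\beta\,\|z_s\|^2=\operatorname{tr}J-\cos\beta\,\|J\|_*\ge0,\qquad J=2^{-d}\sum_s(Uz_s)z_s^\top.$$

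So $\angle(Uz_s,z_s)\le\beta$ whenever $z_s\neq0$, and $J\theta\in\overline{\mathcal L}$. If the inequality on $J$ is strict, it also holds for $J-\varepsilon I$ with $\varepsilon>0$ small. Step 1 then gives $J\theta\in\operatorname{int}\mathcal L$.

Move the given point to the origin and take $J=\nabla V(0)$. As $r\to0$, the field $(V(r\theta)-V(0))/r$ tends to $J\theta$ in $X$. Since $\mathcal L$ contains the constants, $V(r\,\cdot)\in\operatorname{int}\mathcal L$ for small $r>0$. By Step 2, $V$ is realizable on $r\mathbb B$.

*Case (ii).* Let $v\perp w$ be unit vectors and let $h$ be smooth with $|h'|\le\Lambda$. For an attained angle $\alpha$, apply (7) with $u_\pm=v\cos\alpha\pm w\sin\alpha$ and $p_\pm(t)=\Lambda t\pm h(t)$. Averaging the two fields gives

$$\Lambda\cos\alpha\;vv^\top\theta+\sin\alpha\;w\,h(v^\top\theta)\in\mathcal L.$$

Letting $\alpha\to\pi/2$ shows that the shear $w\,h(v^\top\theta)$ belongs to $\overline{\mathcal L}$.

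Write $V^A=\nabla\phi+W$ as in Lemma 5. The Fourier series of $W$ converges in $X$. Its non-constant terms are $w\cos(\xi^\top\theta)$ and $w\sin(\xi^\top\theta)$, with $w\perp\xi$ because $\operatorname{div}W=0$. Hence $W\in\overline{\mathcal L}$, and $V^A\in\operatorname{int}\mathcal L$ by Step 1.

*Case (iii).* Some attained angle $\alpha$ exceeds $\pi/2$. With $u_\pm$ as above and $p(t)=t$, (7) gives $\cos\alpha\,vv^\top\theta\in\mathcal L$. Summing over an orthonormal basis yields $-\mathrm{id}\in\mathcal L$, so $0=\mathrm{id}-\mathrm{id}\in\operatorname{int}\mathcal L$.

Step 2, applied to the zero field, provides one rule $G$ and a representation $0=\sum_kT_k\nabla\psi_k$ as in (6). For any $V$, Lemma 4(a) gives $V=\sum_kT_k\nabla(\Lambda\psi_k+u_k)$ on $K$. For large $\Lambda$, Lemma 4(b) applies with this same $G$. ∎

**Remark 6 (sharpness).** By Theorem 1, the conclusion of (iii) fails when $\beta\le\pi/2$. Next, Weyl's inequality and (2) give $\sum_k\operatorname{Re}\lambda_k\ge\cos\beta\sum_k|\lambda_k|$ for the eigenvalues of $\nabla\mathcal F$. This condition is invariant under linear changes of coordinates, so the conclusion of (ii) fails when $\beta<\pi/2$.

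Every intermediate deflection occurs. The rule $g(1+\|g\|^2)^{(p-1)/2}$ with $0<p<1$ has positive definite Jacobians whose eigenvalue ratio fills $(p,1]$. Kantorovich's inequality gives $\cos\beta=2\sqrt p/(1+p)$.

## 3 Consequences for Learning Algorithms

### 3.1 Consequences for Rules with Bounded Influence

A rule has *bounded influence* if all its partial maps are bounded. This is a minimal requirement for tolerating one arbitrary input, and for having finite sensitivity. The next fact follows from the quasisymmetry theorem of Kovalev (2007). We give a short direct proof.

**Lemma 7.** *A non-constant rule with bounded influence has $\beta(F)\ge\pi/2$.*

**Proof.** Suppose that $\eta=\pi/2-\beta(F)>0$. Let $f$ be a partial map and put $h(e)=\sup_x\langle f(x),e\rangle$. By the triangle inequality for angles, $\langle f(y),e\rangle\ge\langle f(x),e\rangle$ whenever $\angle(y-x,e)<\eta$.

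Fix $v\ne0$, and let $q$ be a limit point of $f(tv)$ as $t\to\infty$. If $\angle(v,e)<\eta$, then for each $x$ we have $\angle(tv-x,e)<\eta$ for large $t$. Hence $h(e)=\langle q,e\rangle$ for all such $e$.

Thus $h$ is linear near every point of the connected set $\mathbb R^d\setminus\{0\}$, and so it is linear. Then $\sup_x\langle f(x),e\rangle=-h(-e)=\inf_x\langle f(x),e\rangle$ for every $e$. All partial maps are therefore constant, and so is $F$. ∎

With Theorem 2(ii) and (iii), this gives the following.

**Corollary 8.** *Let $F$ satisfy Assumption 1 and have bounded influence. Then every smooth field with positive divergence on $\mathbb B$ is realizable after rescaling one coordinate.*

The corollary also covers discontinuous rules under additive gradient noise. Let $F$ be Borel, isotropic and translation-equivariant. Suppose that it is bounded when one input is free and the others stay in a bounded set. Krum (Blanchard et al., 2017), with ties broken by index, is an example.

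Add to each input an independent noise with a smooth, radial, compactly supported density. The expected rule is smooth and isotropic, and its partial Jacobians sum to $I$. It has bounded influence and is not constant, so it is not affine. Corollary 8 therefore applies to the expected field.

### 3.2 Consequences for Per-Sample Clipping

For clipping, the necessary and sufficient conditions coincide.

**Theorem 9.** *Let $n=1$ and $F=\operatorname{clip}$, with any threshold $C>0$. For a smooth field $V$, the following are equivalent.*

*(a) $\operatorname{div}V>0$ on $\mathbb B$.*

*(b) $V$ is realizable on a neighborhood of each point of $\mathbb B$.*

*(c) $V^A$ is realizable on $A\mathbb B$ for some invertible $A$.*

*If $d=2$, they are also equivalent to $V$ being realizable on $\mathbb B$.*

**Proof.** The Jacobian of $F$ is $I$ for $\|g\|<C$ and $(C/\|g\|)P_{g/\|g\|}$ for $\|g\|>C$. So Assumption 1 holds and $\beta(F)=\pi/2$. By Theorem 2, (a) implies (b) and (c).

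Conversely, let the losses be $\mu$-strongly convex. These Jacobians $D$ are positive semidefinite, so every $H\succeq\mu I$ satisfies

$$\operatorname{tr}(DH)\ge\mu(d-1)\min(1,C/\|g\|).$$

Gradients are bounded on bounded sets. Mollifying as in Theorem 1 shows that, on each bounded open set, $\operatorname{div}\mathcal F$ is bounded below by a positive constant. Hence (b) and (c) each imply (a).

If $d=2$, then $e_2e_2^\top=P_{e_1}$ has a positive multiple in $\mathcal D$. The three terms in the second decomposition of Lemma 5 lie in $\operatorname{int}\mathcal L$, $\mathcal L$ and $\overline{\mathcal L}$, for $K=\mathbb B$. So (a) implies $V\in\operatorname{int}\mathcal L$, and Step 2 applies. ∎

In the plane, the flow $\dot\theta=-\mathcal F(\theta)$ of admissible losses strictly contracts area, so it has no non-constant periodic orbit. In dimension three, the Lorenz (1963) system has the form $\dot\theta=-V(\theta)$ with $\operatorname{div}V=41/3$. On any ball, it is exactly a clipped gradient flow of strongly convex losses in three parameters, once time and one coordinate are rescaled. The update (1) is then its Euler scheme.

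### 3.3 Consequences for the Geometric Median

The method also works without batches. Let $\operatorname{GM}(g_1,\dots,g_n)$ be a minimizer of $z\mapsto\sum_i\|g_i-z\|$. Call $V$ a *median field* on $K$ if $V=\operatorname{GM}(\nabla\ell_1,\dots,\nabla\ell_n)$ on $K$ for some $n$ and some admissible losses. Define

$$\tau(J)=\max_{\|u\|=1}\operatorname{tr}(P_uJ).$$

This is the sum of the $d-1$ largest eigenvalues of the symmetric part of $J$.

**Theorem 10.** *Let $V$ be smooth.*

*(a) If $V$ is a median field on an open set, then $\tau(\nabla V)\ge0$ there.*

*(b) If $\tau(\nabla V)>0$ at a point, then $V$ is a median field near that point.*

*(c) If $\operatorname{div}V>0$ on $\mathbb B$, then $V^A$ is a median field on $A\mathbb B$, with $A$ as in Theorem 2(ii).*

The proof is in Appendix B. Unlike clipping, the median can expand volume, since $\operatorname{diag}(1,\dots,1,-d)$ occurs as a Jacobian. However, it never produces the field $-\mathrm{id}$.

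## 4 Non-Expansiveness on Average: A Positive Result

No non-affine rule makes the update non-expansive for all convex losses with $L$-Lipschitz gradients (Boudou et al., 2026, Section 3.2). An averaged form of this property does survive.

**Theorem 11.** *Suppose that there are $w_1,\dots,w_n>0$ such that every partial map $f$ in the $i$-th input satisfies*

$$\|f(x)-f(y)\|^2\le w_i\langle f(x)-f(y),x-y\rangle.$$

*Put $w=\sum_iw_i$. Let the losses be convex with $L$-Lipschitz gradients, let $0<\gamma\le2/(wL)$, and set $\mathcal U=\mathrm{id}-\gamma\mathcal F$. Then, for almost every $\theta$ and for $u$ uniform on the sphere,*

$$\mathbb E\,\|\nabla\mathcal U(\theta)u\|^2\le1.$$

*Moreover, $\operatorname{vol}\mathcal U(S)\le\operatorname{vol}S$ for every measurable set $S$.*

**Proof.** The hypothesis places $f(x)-f(y)$ in a ball that depends only on $i$ and $x-y$. It is therefore preserved by mollification. Suppose first that the rule and the losses are smooth, and consider one batch. Put $D_i=D_iF$ and diagonalize $H_i=\nabla^2\ell_i=\sum_k\lambda_kv_kv_k^\top$. In Frobenius norm,

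$$\|D_iH_i\|_{\mathrm F}^2=\sum_k\lambda_k^2\|D_iv_k\|^2\le w_iL\operatorname{tr}(D_iH_i).$$

By Cauchy–Schwarz, $J=\sum_iD_iH_i$ satisfies $\|J\|_{\mathrm F}^2\le wL\operatorname{tr}J$. This condition is convex in $J$, so it also holds for the batch average. Therefore

$$\|I-\gamma J\|_{\mathrm F}^2=d-2\gamma\operatorname{tr}J+\gamma^2\|J\|_{\mathrm F}^2\le d.$$

This bound on the Jacobian passes, almost everywhere, to locally uniform limits, which proves the first claim. The arithmetic–geometric mean inequality on the squared singular values gives $|\det\nabla\mathcal U|\le1$. The area formula gives the second claim. ∎

Clipping is a projection onto a convex set, so it satisfies the hypothesis with $w=1$. Now consider the coordinate-wise trimmed mean that removes $k$ values at each end. Each of its coordinates is non-decreasing and $1/(n-2k)$-Lipschitz in the same coordinate of each input. It thus satisfies the hypothesis with $w=n/(n-2k)$.

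## 5 Related Work

**Rigidity and instability of aggregation.** The closest work is Boudou et al. (2026), which answers a question raised by Boudou et al. (2025). Their alignment condition is our case $\beta=0$, and the test losses in Theorem 1 are theirs. For non-affine rules, they exhibit violations of monotonicity and bound them through Lipschitz constants.

Theorems 1 and 2 give the exact relative size of these violations. For a $C^1$ field, let $a$ and $b$ be the total magnitudes of the negative and positive eigenvalues of the symmetric part of $\nabla\mathcal F$. Since $\|\nabla\mathcal F\|_*\ge a+b$, inequality (2) gives $a\le\tan^2(\beta/2)\,b$. Under Assumption 1, Theorem 2(i) applied to $\operatorname{diag}(1,-t,0,\dots,0)\,\theta$ shows that this constant is optimal.

**Clipping and robust aggregation.** Song et al. (2021) show that clipping preserves a convex objective for generalized linear models, and that outside this class the clipped field need not be a gradient. Chen et al. (2020) and Koloskova et al. (2023) study the bias of clipping. Hoang (2024) studies how poisoning moves the stationary points of the clipped mean and the geometric median. We know of no earlier characterization of the fields themselves.

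**Economics and dynamics.** Our question is modeled on the theorem of Sonnenschein (1973), Mantel (1974) and Debreu (1974). It says that aggregate excess demand inherits essentially nothing from utility maximization beyond continuity, homogeneity and Walras' law. Here (2) plays the role of Walras' law. Chiappori and Ekeland (1999) obtain local analytic decompositions of market demand under convexity constraints. Smale (1976) and Andrade et al. (2021) embed or approximate general dynamics in higher-dimensional competitive systems and games. Our representations keep the dimension fixed, which is why a constraint can survive.

**Tools.** Maps of deflection below $\pi/2$ are the $\delta$-monotone maps studied by Kovalev (2007). Decomposing divergence-free fields into shears goes back at least to Andersén (1990). The sign averaging in Step 3 comes from a proof of the S-lemma (Ben-Tal and Nemirovski, 2001). Combining an underdetermined elliptic linearization with the implicit function theorem is standard in geometric analysis (Fischer and Marsden, 1975).

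## 6 Discussion

For the isotropic rules considered here, one angle determines which smooth fields occur locally, up to scale and the case of equality. With bounded influence, every strictly volume-contracting flow occurs in suitable coordinates. A convergence guarantee for such rules must therefore use more than convexity, for example conditioning or the structure of the model.

Isotropy cannot be dropped. For the trimmed mean, $e_ke_k^\top F$ is input-wise monotone for each $k$, so Theorem 1 gives $d$ separate constraints $\partial_k\mathcal F_k\ge0$.

Three questions remain open. We do not know whether clipping needs the change of coordinates when $d\ge3$. For $0<\beta<\pi/2$, our converse is only local. Finally, we do not bound the condition numbers of the losses, or their number in Theorem 2(ii), in terms of $V$.

## Appendix A: Deferred Proofs of Section 2

**Proof of Lemma 3.** Differentiating the isotropy identity gives $D_iF(Qg)=QD_iF(g)Q^\top$. Let $F_\epsilon$ be a mollification of $F$. Since $F$ is locally Lipschitz and smooth outside a closed null set, the partial Jacobians of $F_\epsilon$ are averages of matrices in $\mathcal D$.

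Suppose that all matrices in $\mathcal D$ are scalar, so that $D_iF_\epsilon=a_i(g)I$. We argue as in Boudou et al. (2026, Appendix E). The $k$-th component of $F_\epsilon$ depends only on the $k$-th coordinates of the inputs, and hence so does $a_i$. This holds for both $k=1$ and $k=2$, so $a_i$ is constant. Then every $F_\epsilon$ is affine, and so is $F$, a contradiction.

Difference quotients give $\beta_0\le\beta(F)$. Suppose that $\beta_0\le\pi/2$. For $v\ne0$, the cone $\{x:\langle x,v\rangle\ge\cos\beta_0\,\|x\|\|v\|\}$ is closed and convex, and it contains $Dv$ for all $D\in\mathcal D$. By integration along a segment, it contains $F_\epsilon(\dots,g_i+v,\dots)-F_\epsilon(g)$. Letting $\epsilon\to0$ gives $\beta(F)\le\beta_0$. Both claims about $\beta_0$ follow. ∎

**Proof of Lemma 4.** Work on a flat torus whose fundamental cube contains $K$ in its interior. Smooth functions and fields are transferred to the torus by multiplying them by a fixed cutoff equal to $1$ near $K$.

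*(a)* The matrix $S(\xi)=\sum_kT_k\xi\xi^\top T_k^\top$ is invertible for $\xi\ne0$. Define the Fourier multipliers

$$\widehat{R_kZ}(\xi)=\xi\xi^\top T_k^\top S(\xi)^{-1}\widehat Z(\xi).$$

At frequency zero, use the value of the multiplier at $e_1$. The multipliers are real, even and homogeneous of degree zero, so $R_k$ is bounded on every Sobolev space $H^s$. Each $R_kZ$ is the gradient of a linear function plus a periodic one, and $\sum_kT_kR_kZ=Z$. Take $\nabla u_k=R_kZ$.

*(b)* Fix an integer $s>d/2+1$. Then $H^s$ embeds in $C^1$ and is a Banach algebra, on which composition with a smooth function is a smooth operation. For a field $h\in H^s$, put $z(h)=(\nabla\psi_k+R_kh)_{k\le r}$ and

$$\Xi(c,h)=\int_0^1DG\big(g+tc\,z(h)\big)\,z(h)\,dt-\sum_kT_k\nabla\psi_k.$$

This is a $C^1$ map from a neighborhood of $(0,0)$ in $\mathbb R\times H^s$ to $H^s$, and $\Xi(0,h)=h$. The implicit function theorem gives $h_c$ with $\Xi(c,h_c)=0$ and $h_c\to0$ as $c\to0$. Since $G(g)=0$, multiplying by $c$ yields

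$$G\big(g+c\,z(h_c)\big)=cV\quad\text{on }K.$$

The $k$-th input is the gradient of a $C^2$ function $\tilde\ell_k$ with Hessian $c(\nabla^2\psi_k+\nabla R_kh_c)$. For small $c>0$, this Hessian is positive definite on $K$, and hence on a slightly larger ellipsoid $K'$.

It remains to make the losses admissible. Write $K=\{\theta:\|B\theta\|\le1\}$ with $B$ invertible. Let $\chi$ be a compactly supported cutoff equal to $1$ near $K'$, and set

$$\ell_k=\chi\tilde\ell_k+\Lambda\,(\|B\theta\|-1)_+^2.$$

The gradient on $K$ is unchanged. The second term is convex and has a Lipschitz gradient. Outside $K'$, its Hessian is at least a fixed positive multiple of $\Lambda I$, while the first term has a bounded Hessian. So $\ell_k$ is admissible for large $\Lambda$. ∎

**Proof of Lemma 5.** Choose $\lambda>0$ with $\operatorname{div}V>d\lambda$ on $\mathbb B$. Let $\chi$ be a cutoff equal to $1$ near $\mathbb B$ and supported in $\frac32\mathbb B$. Define

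$$Y(\theta)=\sum_{j\in\mathbb Z^d}(-1)^{j_d}\,\big(\chi\cdot(V-\lambda\,\mathrm{id})\big)(\theta+\pi j),\qquad\rho=\operatorname{div}Y.$$

The summands have disjoint supports. So $Y=V-\lambda\,\mathrm{id}$ near $\mathbb B$, and $\rho>0$ on $\mathbb B$. The field $Y$ is $2\pi$-periodic and satisfies $Y(\theta+\pi e_d)=-Y(\theta)$. Hence $\hat\rho(k)=0$ unless $k_d$ is odd.

For $\delta\ge0$, let $M=\operatorname{diag}(\delta^2,\dots,\delta^2,1)$ and

$$\Phi_\delta(\theta)=-\sum_{k_d\text{ odd}}\frac{\hat\rho(k)}{k^\top Mk}\,e^{ik^\top\theta},\qquad W_\delta=Y-M\nabla\Phi_\delta.$$

The denominators are at least $1$. Thus $\Phi_\delta$ is smooth, and $\Phi_\delta\to\Phi_0$ in $C^2$ by dominated convergence. By construction, $W_\delta$ is periodic and divergence-free.

On $\mathbb B$ we have $\partial_d^2\Phi_0=\rho>0$. By the Schur complement and compactness, $\nabla^2\Phi_0+\Lambda P_{e_d}\succ0$ on $\mathbb B$ for some $\Lambda$. Taking $\delta=0$ and $\phi_0=\Phi_0+\frac\Lambda2\|P_{e_d}\theta\|^2$ gives the second decomposition.

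For $\delta>0$, put $\Psi=\Phi_\delta+\frac\lambda2\theta^\top M^{-1}\theta$. Then $V=M\nabla\Psi+W_\delta$ on $\mathbb B$. For small $\delta$,

$$\nabla^2\Psi\succeq\nabla^2\Phi_\delta+\lambda\delta^{-2}P_{e_d}\succ0\quad\text{on }\mathbb B.$$

Finally, $AM=\delta^2A^{-1}$, so $(M\nabla\Psi)^A=\nabla\phi$ with $\phi=\delta^2\,\Psi\circ A^{-1}$. Take $W=(W_\delta)^A$. ∎

## Appendix B: Deferred Proof of Section 3.3

**Proof of Theorem 10.** *(a)* Suppose that $V$ is a median field on an open ball where $\tau(\nabla V)<0$. In this ball, each closed set $\{\nabla\ell_i=V\}$ has empty interior, since $\nabla V\succeq0$ at any interior point. So there is a smaller ball on which every $r_i=\|\nabla\ell_i-V\|$ is positive.

There, optimality of the median reads $\sum_iu_i=0$, where $u_i=(\nabla\ell_i-V)/r_i$. By Rademacher's theorem, we may take the divergence at some point:

$$\sum_i\frac1{r_i}\operatorname{tr}\big(P_{u_i}(\nabla^2\ell_i-\nabla V)\big)=0.$$

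Every term is positive, a contradiction.

*(b)* In the proof of Theorem 2, the description of $\operatorname{int}\mathcal L$ and identity (6) use only four facts about $\mathcal D$: its invariance under conjugation, a matrix of positive trace, a non-scalar matrix, and the value of $\beta_0$. They therefore apply to $\mathcal D=\{P_w:\|w\|=1\}$, for which $\beta_0=\pi/2$.

Move the given point to the origin. Choose a unit vector $u$ and $\varepsilon>0$ such that $M=P_u+\varepsilon I$ satisfies $\operatorname{tr}(M\nabla V(0))>0$. By case (i) of Step 3, $MV(r\,\cdot)\in\operatorname{int}\mathcal L$ for small $r>0$. Identity (6) for this field involves finitely many projections $P_w$. List the images of their directions under all elements of $\Gamma$ as $w_1,\dots,w_m$. Then $\sum_jw_j=0$ and, by (4), $\sum_jP_{w_j}=m(1-1/d)I$.

Consider the configuration

$$g=(2u,\,-2u,\,Rw_1,\dots,Rw_m),\qquad R=m(1-1/d)/\varepsilon,$$

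and put $T_k=P_{g_k/\|g_k\|}/\|g_k\|$. Then $\sum_kT_k=M$. The points are not collinear and their directions sum to zero, so their unique geometric median is $0$. Apply the implicit function theorem to $\sum_k(g_k-z)/\|g_k-z\|=0$. It shows that $\operatorname{GM}$ is smooth near $g$, with partial Jacobians $M^{-1}T_k$.

By (6), $V(r\,\cdot)=\sum_kM^{-1}T_k\nabla\psi_k$ on $\mathbb B$, with $\nabla^2\psi_k\succ0$ there. The list $(M^{-1}T_k)$ is spanning because $(T_k)$ is. Lemma 4(b) represents $cV(r\,\cdot)$ as a median field on $\mathbb B$. Dividing the losses by $c$ and rescaling the variable proves (b).

*(c)* By case (ii) of Step 3, $V^A\in\operatorname{int}\mathcal L$ for $K=A\mathbb B$. Repeat the construction with $\varepsilon=1$ and without the points $\pm2u$, so that $M=I$. ∎
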